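# Embedding Inference for Every Tractable Constraint Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Implication and mutual exclusion constraints can be built into a score model, so that independently predicted labels are always jointly consistent. We determine how far this idea extends. Fix any finite language of hard constraints and local losses, over any finite set of label values, and let the weights of the losses depend on the input. We prove that one of two things happens. In the first case, inference can be embedded on every factor graph of the language. A quadratic score model is trained by a convex program, and each label is read from its own scores through a table of polynomial size. The output satisfies all constraints on all inputs, and its excess risk obeys a surrogate bound that does not depend on the graph. In the second case, near optimal prediction is NP-hard even after unlimited preprocessing of the graph. Hence, unless NP ⊆ P/poly, test time inference for a language is either unnecessary or infeasible.

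## 1 Introduction

A structured predictor normally solves an optimization problem on each test input in order to make its output labels fit together. Mirzazadeh, Ravanbakhsh, Ding and Schuurmans [18] showed that this step can sometimes be moved into training. For binary labels under the implication and exclusion constraints of [4], they gave convex conditions on a quadratic score model under which thresholding each score yields a consistent labelling. They left open how to treat more general output structures.

Later embeddings have changed the geometry while keeping the same two constraints [16, 23]. Methods for richer constraints evaluate a propagation layer or a compiled circuit at test time [1, 5]. General consistent surrogates for structured prediction [2, 3, 19] leave a combinatorial problem to their decoder.

In this paper we answer the question for all finite constraint languages. A language specifies which constraints and losses may be used, and these may be arranged in any factor graph. Suppose that near optimal predictions can be computed by circuits of polynomial size. The circuits may be tailored to the graph, and they may be given the entire conditional distribution of the output. Our main result is that, unless NP ⊆ P/poly, this weak assumption already allows inference to be embedded:

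- A linear number of semidefinite constraints on a quadratic score model guarantees a legal output on every input.
- Each label is obtained by one table lookup on a constant number of its own scores.
- The training loss is convex and contains no maximization or summation over outputs.
- An excess surrogate risk of $\mathcal E$ gives an excess risk of at most $\mathcal E+\sqrt{\kappa\mathcal E}+5\gamma$. Here $\kappa$ depends only on the language, and the tables have size polynomial in the graph and $1/\gamma$.

The closest earlier results come from valued constraint satisfaction. Symmetric operations are known to characterize and round the basic linear programming relaxation [10, 12]. Kolmogorov, Krokhin and Rolínek [8] construct such operations for every tractable valued language, after infeasible values have been removed. That theory concerns costs that are chosen freely at each factor, and it does not explain the example of [18]. With free costs, exclusion constraints express maximum independent set. Prediction is easy there only because the costs come from a distribution over *legal* outputs.

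This restriction causes the main difficulty. An inference algorithm may exploit the legal outputs from which its costs arise. A labelwise decoder sees only estimated marginals, and these need not come from any distribution over legal outputs. We close the gap with a Ramsey argument, which extracts a rounding rule that depends on the marginals alone.

The classification concerns languages, so it does not address tractability that is due only to the shape of the graph. We also make no claim about how many features a particular data distribution requires.

## 2 Background

A *language* consists of a finite set $D$ of label values and finitely many pairs $(R,L)$. In each pair, $R$ is a nonempty relation on $D$ and $L:R\times R\to[0,1]$ is a rational loss. Let $\kappa$ be the largest value of $|R|$. The language is regarded as fixed throughout.

A *graph* $G$ of the language has a finite set $V$ of labels and a finite nonempty set $\mathcal C$ of factors. Each factor $c$ has a pair $(R_c,L_c)$ and a *scope*, which is a tuple of distinct labels. Every label lies in some scope. An output $y\in D^V$ is *legal* if its restriction $y_c$ lies in $R_c$ for all $c$. We assume that the set $\mathcal Y$ of legal outputs is nonempty, and write $\mathcal Y_v$ and $\mathcal Y_c$ for its projections to a label and to a scope.

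The loss for predicting $\hat y\in\mathcal Y$ when the target is $y\in\mathcal Y$ is

$$\sum_{c\in\mathcal C} w_c\,L_c(\hat y_c,y_c). \tag{1}$$

The probability vector $w=w(x)$ is a known function of the input $x$. It may be constant, or it may record which factors matter for a given input. A pure constraint is a factor with $L_c=0$.

Extend $L_c$ bilinearly to distributions, identifying tuples with point masses. If the target has conditional distribution $q$ on $\mathcal Y$, with factor marginals $q_c$, then optimal prediction means solving

$$\mathrm{opt}(q,w)=\min_{\hat y\in\mathcal Y}\ \sum_c w_c\,L_c(\hat y_c,q_c). \tag{2}$$

This is the inference problem that we wish to eliminate.

**Tight Languages** The *local polytope* $P(G)$ consists of families $p=(p_c)$, where $p_c$ is a distribution on $\mathcal Y_c$ and all factors containing a label $v$ induce the same marginal $p_v$. We call the language *tight* if

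$$\min_{p\in P(G)}\ \sum_c w_c\,L_c(p_c,q_c)=\mathrm{opt}(q,w) \tag{3}$$

for every graph $G$, every distribution $q$ on $\mathcal Y$ and every $w$. This is a condition on optimal values only. The polytope may have fractional vertices, including optimal ones.

**Graphs over a Graph** We use a version of the lifting construction of [8, 9]. In a *graph $J$ over $G$*, each label $j$ has a *sort* in $V$ and each factor $f$ has a sort in $\mathcal C$. If $f$ has sort $c$, then the sorts of the labels in its scope form the scope of $c$. Again every label lies in some scope. We write $\mathcal Y_j,\mathcal Y_f,L_f$ for the objects belonging to the sorts, and similarly $y_j,y_f$ for $y\in\mathcal Y$.

A *solution* of $J$ is an assignment that puts a tuple of $\mathcal Y_f$ on the scope of each $f$. Each $y\in\mathcal Y$ gives a *constant solution* $j\mapsto y_j$. The polytope $P(J)$ is defined as above, using the sets $\mathcal Y_f$.

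**Lemma 1** *Every graph $J$ over $G$ is contained in a graph $\hat J$ of the language, with $|\mathcal C|$ times as many factors, whose legal outputs restrict to exactly the solutions of $J$. Suppose that the language is tight, $q$ is a distribution on solutions of $J$, and $\lambda\ge0$. Then the minimum of $\sum_f\lambda_fL_f(p_f,q_f)$ over $P(J)$ is attained by a solution.*

*Proof:* For each factor $f$, take a fresh copy of $G$ and identify the factor of the appropriate sort, together with its scope, with $f$. This gives $\hat J$. A tuple on $f$ extends legally to the copy exactly when it lies in $\mathcal Y_f$, which proves the first claim. The constant solutions show that the legal outputs of $\hat J$ project onto $\mathcal Y_c$ at every copy of $c$.

Now fix one legal extension of each tuple of each $\mathcal Y_f$. Through these extensions, $q$ becomes a distribution on legal outputs of $\hat J$, and every point of $P(J)$ extends to a point of $P(\hat J)$. Apply (3) to $\hat J$, with weights proportional to $\lambda$ on $J$ and zero elsewhere. ∎

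## 3 Embedding General Constraints

Fix a graph $G$. We first describe a score model whose values always lie in the local polytope. We then show that, for a tight language, such scores can be decoded one label at a time.

### 3.1 Score Model

Let $E=\{(c,r):c\in\mathcal C,\ r\in\mathcal Y_c\}$ and $n=|E|\le\kappa|\mathcal C|$. Let $e(y)\in\{0,1\}^E$ indicate the tuples used by $y$. Choose legal outputs $y^0,\dots,y^d$ whose indicators form an affine basis for the affine hull of $e(\mathcal Y)$, so that $d\le n$. Define

$$z(\mu)=e(y^0)+\sum_{i=1}^d\mu_i\big(e(y^i)-e(y^0)\big),\qquad \mathcal K=\{\mu\in\mathbb R^d: z(\mu)\ge0\}. \tag{4}$$

The normalization and marginal equations hold throughout the affine hull. Therefore $z(\mathcal K)\subseteq P(G)$, and we write $z_c$ and $z_v$ for the factor and label marginals of $z$. The set $z(\mathcal K)$ contains the marginals of every distribution on $\mathcal Y$.

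Let $\phi(x)$ be a feature vector of unit length. The model has symmetric parameter matrices $\Theta_i,\Theta'_i$ and maps $x$ to two embeddings,

$$\mu_i(x)=\phi(x)^\top\Theta_i\,\phi(x),\qquad \nu_i(x)=\phi(x)^\top\Theta'_i\,\phi(x),\qquad i=1,\dots,d. \tag{5}$$

The first represents a fractional prediction, and the second estimates the target marginals. Following the use of semidefiniteness in [17, 18], we impose

$$e_{c,r}(y^0)\,I+\sum_{i=1}^d\big(e_{c,r}(y^i)-e_{c,r}(y^0)\big)\,\Theta_i\ \succeq\ 0\qquad\text{for all }(c,r)\in E, \tag{6}$$

and the same constraints on $\Theta'$. Evaluating these forms at $\phi(x)$ shows that $\mu(x),\nu(x)\in\mathcal K$ for every $x$.

The embeddings are stored in fixed point precision. Choose a legal output using each $(c,r)\in E$, and average their indicators. This gives $\mu^\circ\in\mathcal K$ with every coordinate of $z(\mu^\circ)$ at least $1/n$. For a tolerance $\gamma\in(0,1)$, put $N=\lceil n^2/\gamma\rceil$ and round each coordinate separately:

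$$\bar\mu=\tfrac1N\big\lfloor N\big((1-\gamma)\mu+\gamma\mu^\circ\big)\big\rfloor. \tag{7}$$

**Lemma 2** *If $\mu\in\mathcal K$, then $\bar\mu\in\mathcal K$, the vector $Nz(\bar\mu)$ is integral, and $\|z_c(\bar\mu)-z_c(\mu)\|_1\le3\gamma$ for every $c$.*

*Proof:* Mixing with $\mu^\circ$ moves $z_c$ by at most $2\gamma$ and makes every coordinate of $z$ at least $\gamma/n$. The coefficients in (4) lie in $\{-1,0,1\}$. Hence rounding moves each coordinate of $z$ by at most $d/N\le\gamma/n$, and leaves it a multiple of $1/N$. ∎

### 3.2 Symmetrizing Terms

A marginal with denominator $N$ is a list of $N$ values whose order has been forgotten. The next three lemmas let us discard this order, at the price of inserting a small proportion of constants.

Let $\Sigma$ be a finite alphabet and $m\ge3$. A *term* is a complete $(m-1)$-ary tree whose leaves carry variables $x_1,\dots,x_m$ or letters of $\Sigma$. Its *value* at $\tau\in\Sigma^m$ is obtained by substituting $\tau_i$ for $x_i$ and reading each internal node as the multiset of the values of its children. We write $\langle t_1,\dots,t_{m-1}\rangle$ for the term with the given subterms, which must have equal depth.

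The construction below combines the leave-one-out iteration of [10] with the use of constants in [8].

**Lemma 3** *Let $|\Sigma|\ge2$, $m\ge3$ and $\varepsilon>0$. There is a term whose value is a symmetric function of $\tau\in\Sigma^m$, in which letters occupy at most an $\varepsilon$ fraction of the leaves and all variables occur equally often.*

*Proof:* Call terms $U_1,\dots,U_m$ of equal depth a *system* if
$$U_i(\tau_{\pi(1)},\dots,\tau_{\pi(m)})=U_{\pi(i)}(\tau)$$
for all $i$, all $\tau$ and all permutations $\pi$. A *coincidence* is a triple $(\tau,i,j)$ with $U_i(\tau)=U_j(\tau)$. The terms $U_i=x_i$ form a system without letters. If every triple is a coincidence, then $U_1$ is symmetric. There are finitely many triples. So it suffices to create one prescribed coincidence, keep the old ones, and increase the largest fraction of letters by an arbitrarily small amount.

Renumber so that the prescribed triple is $(\tau^0,1,2)$. To *freeze* a term is to replace each $x_i$ by the letter $\tau^0_i$. Define
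$$A^0_i=U_i,\qquad A^{h+1}_i=\langle A^h_j:j\ne i\rangle.$$
Let $B^1_i$ have as subterms $U_i$ and the frozen copies of $U_3,\dots,U_m$. For $3\le l\le m$, let $Z^1_{l,i}$ be the frozen copy of $A^1_l$. For $h\ge1$, put

$$B^{h+1}_i=\big\langle A^h_i,\ Z^h_{l,i}\ (l\ge3)\big\rangle,\qquad Z^{h+1}_{l,i}=\big\langle A^h_i,\ B^h_i,\ Z^h_{l',i}\ (l'\ge3,\ l'\ne l)\big\rangle. \tag{8}$$

Each bracket has $m-1$ entries.

The family $(A^h_i)_i$ is a system. It keeps all coincidences of $U$, because omitting either of two equal entries leaves the same multiset. The families $(B^h_i)_i$ and $(Z^h_{l,i})_i$ are formed by applying one fixed construction to the $i$-th members of earlier systems. So they too are systems and keep these coincidences.

Write $a^h_i=A^h_i(\tau^0)$. We claim that for $i\in\{1,2\}$,

$$B^h_i(\tau^0)=a^h_{3-i},\qquad Z^h_{l,i}(\tau^0)=a^h_l. \tag{9}$$

For $h=1$ this follows from the definitions. If (9) holds for $h$, then the first bracket in (8) lists all $a^h_j$ except $a^h_{3-i}$, and the second lists all except $a^h_l$. This gives (9) for $h+1$. In particular, the system $(Z^h_{3,i})_i$ has the new coincidence.

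All these terms consist of equally sized pieces, each an original or a frozen copy of some $U_j$. Each bracket in (8) contains the entry $A^h_i$, which has no frozen pieces. The fraction of frozen pieces in $B^h_i$ or $Z^h_{l,i}$ is therefore at most $\big(\frac{m-2}{m-1}\big)^{h-1}$, which tends to zero. This completes the step.

Finally, evaluate the symmetric term at a tuple with a letter $a$ in position $i$ and another letter everywhere else. The number of leaves equal to $a$ cannot depend on $i$. Hence all variables occur equally often. ∎

### 3.3 Symmetrizing Colourings

A *word* $W$ of length $M$ in $m$ variables is a string over $\Sigma\cup\{x_1,\dots,x_m\}$. Substitution gives a string $W(\tau)\in\Sigma^M$. The word has *density* $\rho$ if each variable occupies exactly $\rho M/m$ positions.

Call an equivalence relation on $\Sigma^m$ *$\rho$-good* if, for every $K$, there is an $M$ with the following property. For every $K$-colouring of $\Sigma^M$, there is a word $W$ of density $\rho$ such that the colour of $W(\tau)$ depends only on the class of $\tau$. Call the relation *good* if it is $\rho$-good for values of $\rho$ arbitrarily close to $1$.

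We need the fact that the rearrangement relation is good. This statement belongs to the line of work on block sets [11, 13, 20]. A Hales–Jewett theorem with prescribed variable density appears in [24], and we claim no priority for Lemma 5. We include a proof of the exact form required. It starts with the product argument of Shelah [21].

**Lemma 4** *If two relations, on $\Sigma^{m_1}$ and $\Sigma^{m_2}$, are $\rho$-good, then so is their product on $\Sigma^{m_1+m_2}$.*

*Proof:* Given $K$, choose $M_1$ for the first relation and $K^{|\Sigma|^{m_2}}$ colours. Then choose $M_2$ for the second relation and $K^{|\Sigma|^{M_1}}$ colours. Let $M=(m_1+m_2)M_1M_2$.

Consider the strings formed from $s_1\in\Sigma^{M_1}$, with each position repeated $m_1M_2$ times, followed by $s_2\in\Sigma^{M_2}$, with each position repeated $m_2M_1$ times. A colouring of $\Sigma^M$ restricts to a colouring $\chi(s_1,s_2)$. Choose $W_2$ for the colouring $s_2\mapsto\chi(\cdot,s_2)$. Then choose $W_1$ for the colouring $s_1\mapsto(\chi(s_1,W_2(\tau_2)))_{\tau_2}$. Now $\chi(W_1(\tau_1),W_2(\tau_2))$ depends only on the two classes, and each variable occupies $\rho M_1M_2$ positions. ∎

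**Lemma 5** *For every finite $\Sigma$ and every $m$, the relation on $\Sigma^m$ that identifies each tuple with its rearrangements is good.*

*Proof:* The cases $|\Sigma|=1$ and $m=1$ are immediate. We use induction on $m$, for all alphabets at once.

*Case $m=2$.* For a set $S$ of pairs of letters, let $\sim_S$ identify $(a,a')$ with $(a',a)$ whenever $\{a,a'\}\in S$. The relation $\sim_\emptyset$ is $1$-good. Suppose that $\sim_S$ is $\rho$-good and that we wish to add $\{a,a'\}$.

Fix an integer $u\ge1$. Given $K$, put $b=(2u+1)K$. By Lemma 4 we can pass to a word of density $\rho$ in $b$ pairs of variables, whose colour respects $\sim_S$ in each pair. Colour each $uK$-element set $X\subseteq[b]$ by substituting $(a,a')$ in the pairs indexed by $X$ and $(a',a)$ in the others.

Lovász [14] proved that if the $k$-element subsets of $[b]$, where $b\ge2k$, are coloured with at most $b-2k+1$ colours, then two disjoint subsets have the same colour. Let $X,X'$ be such subsets. Put $(x_1,x_2)$ in the pairs of $X$, put $(x_2,x_1)$ in those of $X'$, and put $(a',a)$ in the rest. The resulting word still respects $\sim_S$. At $(a,a')$ it has the colour of $X$, and at $(a',a)$ it has the colour of $X'$. Its density is $2u\rho/(2u+1)$, independently of $K$. Taking $u$ large and adding the pairs one at a time proves this case.

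*Case $m\ge3$.* Put $k=m-1$. Let $\sim_h$ identify two labellings of the leaves of the complete $k$-ary tree of depth $h$ when they differ by a tree automorphism, that is, when they give the same nested multiset. We show by induction on $h$ that $\sim_h$ is good for every alphabet. This is immediate for $h=0$.

Suppose that $\sim_h$ is $\rho'$-good over the alphabet $\Sigma^k$, and let $b$ be its length for $K$ colours. Suppose also that rearrangement on $\Sigma^k$ is $\rho$-good. By Lemma 4, pass to a word of density $\rho$ in $b$ blocks of $k$ variables, whose colour is unchanged by rearranging any block. This word induces a $K$-colouring of $(\Sigma^k)^b$. Choose a word for $\sim_h$ in that colouring, regard each of its variables as a $k$-tuple of variables, and substitute it into the blocks.

The result has density $\rho\rho'$. Its colour is unchanged by rearrangements within the $k$-tuples and by automorphisms of the top $h$ levels. These generate all automorphisms of the tree of depth $h+1$, so $\sim_{h+1}$ is good.

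To finish, take the term of Lemma 3, say of depth $h$, and substitute its leaves into a word for $\sim_h$. The colour is then symmetric in $x_1,\dots,x_m$. The density is multiplied by a fixed number that is at least $1-\varepsilon$. ∎

### 3.4 Embedding a Tight Language

Let $\Delta_N(S)$ be the set of distributions on $S$ whose probabilities are multiples of $1/N$. A *table family* $g$ consists of one map $g_v:\Delta_N(\mathcal Y_v)^2\to\mathcal Y_v$ for each label. For $\alpha,\beta\in\Delta_N(\mathcal Y_c)$, write
$$g_c(\alpha,\beta)=\big(g_v(\alpha_v,\beta_v)\big)_{v\in c},$$
where $v$ runs over the scope of $c$. Call $g$ *sound* if $g_c(\alpha,\beta)\in\mathcal Y_c$ for all $c,\alpha,\beta$.

The following theorem is the central step. Its hypothesis concerns only optimal values and true distributions, while its conclusion covers all local marginals.

**Theorem 6** *Let $G$ be a graph of a tight language and let $N\ge1$. There is a distribution over sound table families such that*

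$$\mathbb E_g\,L_c\big(g_c(\alpha,\beta),\beta\big)\ \le\ L_c(\alpha,\beta)\qquad\text{for all }c\in\mathcal C\text{ and }\alpha,\beta\in\Delta_N(\mathcal Y_c). \tag{10}$$

*It can be supported on at most $|\mathcal C|(N+1)^{2\kappa}+1$ families.*

*Proof:* Form a graph $J$ over $G$ as follows. It has a label $j=(v,\alpha_j,\beta_j)$ for every table entry. It has a factor $f=(c,\alpha_f,\beta_f)$ for every instance of (10), whose scope consists of the entries read by $g_c(\alpha_f,\beta_f)$. Its solutions are exactly the sound table families. The family $\boldsymbol\alpha=(\alpha_f)_f$ lies in $P(J)$.

By the minimax theorem, it suffices to fix a probability vector $\lambda$ on the factors of $J$ and find a solution $g$ with

$$F_0(g)\le F_0(\boldsymbol\alpha),\qquad\text{where } F_0(p)=\sum_f\lambda_fL_f(p_f,\beta_f). \tag{11}$$

Carathéodory's theorem then gives the bound on the support. Lemma 1 does not apply to $F_0$, since the $\beta_f$ need not be the marginals of a distribution on solutions of $J$. We proceed in four steps.

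*Step 1: a stable minimizer.* For $\eta\in\mathbb R_{\ge0}^{\mathcal Y}$ with total mass $|\eta|\le1$, define
$$\beta_f^\eta=(1-|\eta|)\beta_f+\sum_{y\in\mathcal Y}\eta_y\,e_f(y),\qquad F_\eta(p)=\sum_f\lambda_fL_f(p_f,\beta_f^\eta),$$
where $e_f(y)$ is the point mass at $y_f$. Then $|F_\eta-F_0|\le|\eta|$ on $P(J)$.

Fix $\delta\in(0,1)$. For each vertex of $P(J)$, the values of $\eta$ at which that vertex minimizes $F_\eta$ form a polyhedron. Finitely many such polyhedra cover the simplex $\{\eta\ge0:|\eta|\le\delta\}$, so one of them contains an open subset $U$ of this simplex. Let $p^*$ be the corresponding vertex, and fix $\eta^*\in U$.

For a word $W$ in $N$ variables over the alphabet $\mathcal Y$, define
$$\eta(W)_y=\eta^*_y+(1-|\eta^*|)\cdot(\text{fraction of positions of }W\text{ holding the letter }y).$$
If $\rho$ is close enough to $1$, then $\eta(W)\in U$ for all words of density $\rho$. By Lemma 5, choose such a $\rho$ for which rearrangement on $\mathcal Y^N$ is $\rho$-good. Let $K$ be the number of maps from the labels of $J$ to $D$, and let $M$ be the length for $K$ colours. Let $\mathcal W$ be the set of all words of length $M$ and density $\rho$. Thus $p^*$ minimizes $F_{\eta(W)}$ for every $W\in\mathcal W$.

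*Step 2: a larger graph with a true target distribution.* Let $J'$ be the following graph over $G$. Its labels are the pairs $(j,s)$ with $s\in\mathcal Y_j^M$. Its factors are the pairs $(f,T)$ with $T\in\mathcal Y_f^M$. The scope of $(f,T)$ consists of the labels $(j,T_j)$, where $j$ lies in the scope of $f$ and $T_j$ is the corresponding projection of $T$.

For each $i\in[M]$, the assignment $(j,s)\mapsto s_i$ is a solution of $J'$. Let $q$ give mass $(1-|\eta^*|)/M$ to each of these solutions, and mass $\eta_y^*$ to the constant solution $y$.

Let $O_f\subseteq\mathcal Y_f^N$ be the set of lists with empirical distribution $\beta_f$. For $t\in O_f$, obtain $W(t)\in\mathcal Y_f^M$ by replacing each $x_i$ with $t_i$ and each letter $y$ with $y_f$. All variables occur equally often in $W$. Therefore the marginal of $q$ at the factor $(f,W(t))$ is exactly $\beta_f^{\eta(W)}$.

For every $W\in\mathcal W$, every $f$ and every $t\in O_f$, add weight $\lambda_f/|O_f|$ to the factor $(f,W(t))$. Placing $p_f^*$ on every factor $(f,T)$ gives a point of $P(J')$, whose cost against $q$ is $\sum_WF_{\eta(W)}(p^*)$. By Lemma 1, some solution $\psi$ of $J'$ costs no more.

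*Step 3: the solution is optimal on every word.* Let $p_f^W$ be the distribution of the tuple that $\psi$ puts on $(f,W(t))$, for $t$ uniform in $O_f$. For $j$ in the scope of $f$, the projection $t_j$ is uniform among lists with empirical distribution $\beta_j$. So the marginal of $p_f^W$ at $j$ does not depend on $f$, and $p^W\in P(J)$.

The cost of $\psi$ is $\sum_WF_{\eta(W)}(p^W)$. Each summand is at least $F_{\eta(W)}(p^*)$ by Step 1. Comparison with Step 2 gives

$$F_{\eta(W)}(p^W)=F_{\eta(W)}(p^*)\qquad\text{for every }W\in\mathcal W. \tag{12}$$

We may therefore choose the word after seeing $\psi$.

*Step 4: forgetting the order.* Colour $s\in\mathcal Y^M$ by the map $j\mapsto\psi(j,s_j)$, where $s_j$ is the projection of $s$ to the sort of $j$. There are at most $K$ colours. Hence, for some $W\in\mathcal W$, the colour of $W(\tau)$ is symmetric in $\tau\in\mathcal Y^N$.

Every list in $\mathcal Y_j^N$ is a projection of a list in $\mathcal Y^N$. It follows that $\psi(j,W(t_j))$ takes one value $g(j)$ for all lists $t_j$ with empirical distribution $\beta_j$. Thus each $p_f^W$ is the point mass at $g_f$. In particular, $g$ is a solution of $J$. By (12),
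$$F_0(g)\le F_{\eta(W)}(p^*)+\delta\le F_{\eta(W)}(\boldsymbol\alpha)+\delta\le F_0(\boldsymbol\alpha)+2\delta.$$
The number $\delta$ was arbitrary and $J$ has finitely many solutions, so (11) follows. ∎

## 4 Properties

We now show that the tables remove inference from both prediction and training. We then show that tightness is necessary for efficient prediction by any method.

### 4.1 Prediction without Inference

Take $N$ from Section 3.1 and draw $g$ once from the distribution in Theorem 6. Predict each label by

$$\hat y_v(x)=g_v\big(z_v(\bar\mu(x)),\ z_v(\bar\nu(x))\big). \tag{13}$$

Label $v$ thus reads at most $2|D|$ scores, each an affine function of a stored embedding. As the training loss, use

$$S(\mu,\nu;y,w)=\sum_cw_c\Big(L_c\big(z_c(\mu),y_c\big)+\big\|z_c(\nu)-e_c(y)\big\|_2^2\Big). \tag{14}$$

Fix a distribution on $\mathcal X\times\mathcal Y$. The *excess surrogate risk* $\mathcal E$ of a model is its expected value of $S$, minus the infimum of that value over all measurable maps $\mathcal X\to\mathcal K^2$.

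**Theorem 7** *Let the language be tight, and let $\mu,\nu:\mathcal X\to\mathcal K$ be measurable, for example a model (5) satisfying (6). Then $\hat y(x)$ is legal for every $x$ and every draw of $g$. For every data distribution and every weight function $w(x)$, the expected loss (1) of $\hat y$, averaged over $g$, exceeds the Bayes risk by at most*

$$\mathcal E+\sqrt{\kappa\mathcal E}+5\gamma. \tag{15}$$

*Proof:* Fix $x$ and write $\alpha=z(\mu)$, $\beta=z(\nu)$, $\bar\alpha=z(\bar\mu)$ and $\bar\beta=z(\bar\nu)$. By Lemma 2, $\bar\alpha_c,\bar\beta_c\in\Delta_N(\mathcal Y_c)$. Hence $\hat y_c=g_c(\bar\alpha_c,\bar\beta_c)\in\mathcal Y_c$ for every $c$, which proves legality.

Let $q$ be the conditional distribution of the target at $x$. Up to a term that does not involve the model, the conditional expectation of $S$ is $a(x)+b(x)$, where
$$a(x)=\sum_cw_cL_c(\alpha_c,q_c)-\mathrm{opt}(q,w),\qquad b(x)=\sum_cw_c\|\beta_c-q_c\|_2^2.$$
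Tightness gives $a(x)\ge0$. Both quantities vanish when $\alpha$ indicates an optimal output and $\beta$ is the vector of marginals of $q$. These choices lie in $z(\mathcal K)$ and can be made measurably. Therefore $\mathcal E=\mathbb E[a(x)+b(x)]$.

Changing one argument of $L_c$ changes its value by at most half the $\ell_1$ distance moved. By (10) and Lemma 2,
$$\begin{aligned}
\mathbb E_gL_c(\hat y_c,q_c)&\le L_c(\bar\alpha_c,\bar\beta_c)+\tfrac12\|\bar\beta_c-q_c\|_1\\
&\le L_c(\alpha_c,q_c)+\tfrac12\|\bar\alpha_c-\alpha_c\|_1+\|\bar\beta_c-q_c\|_1\\
&\le L_c(\alpha_c,q_c)+\sqrt\kappa\,\|\beta_c-q_c\|_2+5\gamma.
\end{aligned}$$
Sum with the weights $w_c$. The conditional excess risk is then at most $a(x)+\sqrt{\kappa b(x)}+5\gamma$. Taking expectations and applying Jensen's inequality gives (15). ∎

### 4.2 Training without Inference

Training minimizes the sample average of (14) over the model (5), subject to (6).

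**Proposition 8** *Training is the minimization of a convex quadratic under $2n$ linear matrix inequalities. Suppose that the $\sigma$-algebra of $\mathcal X$ is generated by a refining sequence of finite partitions, and let $\phi$ indicate the cell of the $k$-th partition. Then the trained model has $\mathcal E\to0$ almost surely, as first the sample size and then $k$ tend to infinity.*

*Proof:* The first claim holds because $\mu$ and $\nu$ are linear in the parameters.

With indicator features, the feasible models are exactly the maps to $\mathcal K^2$ that are constant on cells. Diagonal matrices realize all of them. This class is compact and finite dimensional, and $S$ is uniformly Lipschitz on $\mathcal K^2$. By the uniform law of large numbers, the surrogate risk of the trained model tends to the best value in the class.

Now take conditional expectations of an optimal map $\mathcal X\to\mathcal K^2$ with respect to the partitions. They take values in $\mathcal K^2$ by convexity, and they converge to that map in $L^1$ by the martingale convergence theorem. Their surrogate risks therefore tend to the infimum. ∎

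### 4.3 Necessity of Tightness

For Lemmas 9 and 10 and Theorem 11, suppose that the language is not tight. Fix $G,q,w$ violating (3). By continuity we may take $q$ rational. Necessarily $|\mathcal Y|\ge2$. Write $\ell_c(r)=L_c(r,q_c)$, and use this cost on every factor of sort $c$ in graphs over $G$.

An *$m$-average* is a random family of symmetric maps $s_v:\mathcal Y_v^m\to\mathcal Y_v$ with the following property. For every $c$ and all $r_1,\dots,r_m\in\mathcal Y_c$, applying the maps coordinatewise always gives a tuple of $\mathcal Y_c$, whose expected cost is at most $\frac1m\sum_i\ell_c(r_i)$. These are the symmetric fractional polymorphisms of [8, 10]. The passage from $m=2$ to all $m$ is due to [8], and Lemma 3 gives a short proof of it.

**Lemma 9** *There is no $2$-average.*

*Proof:* We first show that an $(m-1)$-average gives an $m$-average, for $m\ge3$. Take the term of Lemma 3 over $\Sigma=\mathcal Y$, and draw an independent $(m-1)$-average for each level of its tree. Define $s_v(a_1,\dots,a_m)$ by substituting $a_i$ for $x_i$ and $y_v$ for each letter $y$, and applying at each node the map for its level.

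The result depends only on the nested multiset of leaves. Every tuple in $\mathcal Y_v^m$ is a projection of a tuple in $\mathcal Y^m$, so $s_v$ is symmetric. On a factor $c$, induction over the levels shows that the result lies in $\mathcal Y_c$, with expected cost at most the mean cost of the leaves. That mean is at most $\frac1m\sum_i\ell_c(r_i)+\varepsilon$. There are finitely many families of maps, so a limit point of these distributions as $\varepsilon\to0$ is an $m$-average.

A $2$-average would thus give averages of all orders. Take a rational minimizer $p$ on the left side of (3), with common denominator $m\ge2$. At each label $v$, apply an $m$-average to a list with empirical distribution $p_v$. This gives a legal output whose expected cost is at most that of $p$, contrary to the choice of $G,q,w$. ∎

**Lemma 10** *There is a graph $H$ over $G$, with nonnegative integer weights and two distinguished labels of the same sort $v$, such that the following holds. Let $\omega(a,b)$ be the least cost of a solution giving these labels the values $a,b\in\mathcal Y_v$, or $\infty$ if there is none. Then $\omega$ is symmetric, and*
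$$\min_{b,b'}\omega(b,b')<\omega(a,a)<\infty\qquad\text{for all }a\in\mathcal Y_v.$$

*Proof:* Start with the labels $(v,a,b)$, for $v\in V$ and $a,b\in\mathcal Y_v$. Add factors $(c,r,r')$, for $r,r'\in\mathcal Y_c$, with scope $(v,r_v,r'_v)_{v\in c}$. Let $\sigma$ be the automorphism that exchanges the last two entries. The $\sigma$-invariant solutions are the families of symmetric binary maps that preserve every $\mathcal Y_c$.

By Lemma 9 and the minimax theorem, there are weights $\lambda\ge0$ under which every invariant solution costs strictly more than
$$\sum_{c,r,r'}\lambda_{c,r,r'}\,\frac{\ell_c(r)+\ell_c(r')}2.$$
Averaging $\lambda$ under $\sigma$ changes neither side. After a small perturbation and scaling, we may take $\lambda$ invariant and integral. The displayed sum is then the cost of the solution $(v,a,b)\mapsto a$.

Identify the pairs of labels $\{j,\sigma j\}$ one at a time. Each intermediate graph is a graph over $G$ on which $\sigma$ acts. At the end only invariant solutions remain, so some identification strictly raises the optimum. Let $H$ be the graph just before this step, and distinguish the two labels involved. This gives the first inequality. The automorphism $\sigma$ makes $\omega$ symmetric, and a constant solution with $y_v=a$ shows that $\omega(a,a)<\infty$. ∎

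We use the following special case of a theorem of Thapper and Živný [22, Theorem 6]. Let $Q$ be a finite set and let $\omega:Q^2\to\mathbb Q$ be symmetric. For a multigraph $\Gamma$, with loops allowed, put
$$\mathrm{val}_Q(\Gamma)=\min_{\xi:V(\Gamma)\to Q}\ \sum_{ij\in E(\Gamma)}\omega(\xi_i,\xi_j).$$
Computing $\mathrm{val}_Q$ is NP-hard unless some random symmetric map $s:Q^2\to Q$ satisfies

$$\mathbb E\,\omega\big(s(a,a'),s(b,b')\big)\le\tfrac12\big(\omega(a,b)+\omega(a',b')\big)\qquad\text{for all }a,b,a',b'\in Q. \tag{16}$$

Their reduction is from Max-Cut and needs only polynomially bounded weights, which we write as edge multiplicities.

**Theorem 11** *If the language is not tight, there are a constant $\varepsilon_0>0$, graphs $G_k$ with $O(k^2)$ factors, and distributions $q_k$ on their legal outputs with the following properties. The pair $(G_k,q_k)$ depends only on $k$ and can be listed in time polynomial in $k$. Given $w$, it is NP-hard to find a legal output of $G_k$ with expected loss at most $\mathrm{opt}(q_k,w)+\varepsilon_0/k$.*

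*Proof:* Take $k$ labels of sort $v$. For every $i\le j$, attach a copy of $H$ whose distinguished labels are the $i$-th and $j$-th of these. Call the result $J_k$, and let $G_k=\hat J_k$ as in Lemma 1. Let $q_k$ be the distribution of the constant solution given by $y\sim q$.

A multigraph $\Gamma$ on $[k]$ determines weights on $G_k$. Multiply the weights in each copy of $H$ by the multiplicity of the corresponding edge, and give all other factors weight zero. Call a nonempty set $Q\subseteq\mathcal Y_v$ a *clique* if $\omega$ is finite on $Q^2$. The constraints of all copies of $H$ apply regardless of their weights. So, before normalization, the optimum is the minimum of $\mathrm{val}_Q(\Gamma)$ over cliques $Q$. Let $\mathcal Q(\Gamma)$ be the set of cliques attaining it.

We next force the choice of clique. Let $\Gamma_1$ be a single edge. Among multigraphs with $\mathcal Q(\Gamma_0)\subseteq\mathcal Q(\Gamma_1)$, choose $\Gamma_0$ so that $\mathcal Q(\Gamma_0)$ is minimal under inclusion. Fix $Q\in\mathcal Q(\Gamma_0)$.

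Given any $\Gamma$, let $\Gamma'$ be its disjoint union with $\Lambda$ copies of $\Gamma_0$. The finite values of $\omega$ are bounded and have a common denominator. Hence a choice of $\Lambda$ linear in the size of $\Gamma$ ensures that $\mathcal Q(\Gamma')\subseteq\mathcal Q(\Gamma_0)$. Equality holds by minimality. The optimum for $\Gamma'$ is therefore
$$\mathrm{val}_Q(\Gamma)+\Lambda\,\mathrm{val}_Q(\Gamma_0).$$

By Lemma 10, any pair minimizing $\omega$ forms a clique. Since $Q\in\mathcal Q(\Gamma_1)$, the set $Q$ contains such a pair $a,b$. Taking $(a',b')=(b,a)$ in (16) would give a diagonal value of $\omega$ no larger than its minimum, contrary to Lemma 10. Thus $\mathrm{val}_Q$ is NP-hard to compute.

Finally, let $k$ be the number of vertices plus the number of edges of $\Gamma'$. The total weight is $O(k)$, and the costs $\ell_c$ have a fixed common denominator. After normalization, distinct objective values differ by more than $\varepsilon_0/k$, for a suitable constant $\varepsilon_0$. An output within this tolerance is optimal, and its cost reveals $\mathrm{val}_Q(\Gamma)$. ∎

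### 4.4 The Dichotomy

Say that inference for a language is *feasible* if the following holds for every graph $G$, tolerance $\varepsilon$ and input length. There is a circuit, of size polynomial in $|\mathcal C|$, $1/\varepsilon$ and the input length, that receives rational weights $w$ and an explicitly listed rational distribution $q$. It returns a legal output within $\varepsilon$ of (2). The circuit may depend on $G$ in any way, so preprocessing is unlimited.

**Theorem 12** *Assume NP ⊄ P/poly. For every finite language, the following are equivalent.*

1. *Inference is feasible.*
2. *The language is tight.*
3. *Inference can be embedded. That is, for every $G$ and $\gamma$, the conclusions of Theorem 7 hold for the predictor (13), with a distribution supported on polynomially many table families.*

*Proof:* If (1) holds and the language is not tight, then the circuits for the graphs $G_k$ solve the NP-hard problem of Theorem 11. Thus (1) implies (2). Theorems 6 and 7 show that (2) implies (3).

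Suppose that (3) holds, and let $q,w$ be given. Minimize $\sum_cw_cL_c(z_c(\mu),q_c)$ over $\mathcal K$ by linear programming, and solve for $\nu$ so that $z(\nu)$ is the vector of marginals of $q$. For a one-point input space this choice has $\mathcal E=0$. Hence some table family gives an output within $5\gamma$ of optimal. Trying all the families, with $\gamma=1/\lceil 6/\varepsilon\rceil$, proves (1). ∎

The complexity assumption is used only in passing from (1) to (2). If (2) can be solved by a polynomial time algorithm, then P ≠ NP suffices for that step.

## 5 Efficient Implementation

Each table has at most $(N+1)^{2|D|}$ entries, where $N=O(|\mathcal C|^2/\gamma)$. The very large length $M$ appears only in the proof of Theorem 6. After the two embeddings have been evaluated and rounded, predicting a label takes $O(d)$ additions and one lookup.

Randomness can be removed after training. For a fixed model and data distribution, at least one family in the support satisfies (15). Since there are polynomially many families, Hoeffding's inequality shows that $O(\varepsilon^{-2}\log(|\mathcal C|/(\gamma\delta)))$ validation examples select one within a further $\varepsilon$, with probability $1-\delta$.

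The tables are compiled once per graph, without data. This takes polynomial time with an NP oracle. The sets $\mathcal Y_c$ are found by satisfiability queries. The basis in (4) is found by repeatedly asking for a legal output outside the current affine hull. The distribution in Theorem 6 solves a zero-sum game in which one player has polynomially many strategies. The ellipsoid method [6] finds it from polynomially many best responses, and each best response is a minimization over the legal outputs of $\hat J$.

An NP-hard compilation step cannot be avoided in general. The language of proper $3$-colourings with zero loss is tight, yet any sound predictor for it reveals a colouring of its graph.

## 6 Examples

The first example locates the setting of [18] within the classification. The role of two-literal clauses is familiar from judgment aggregation [7, 15].

**Proposition 13** *Let $D=\{0,1\}$, and let the language consist of the unary Hamming loss and finitely many pure constraints. It is tight if and only if every constraint is a conjunction of clauses with at most two literals.*

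*Proof:* Suppose that all clauses have at most two literals. Give each label its more probable value under $q$, breaking ties according to a fixed legal output. The probabilities of the literals in a clause sum to at least $1$. So either one of them exceeds $1/2$, or both equal $1/2$ and the fixed output decides. The result is legal. It minimizes each Hamming term separately, which gives (3).

Otherwise some constraint $R$ has a minimal partial assignment, on a set $S$ of at least three labels, that has no extension in $R$. Say that a label of $S$ is *flipped* if it disagrees with this assignment. For three labels $1,2,3\in S$, minimality gives tuples $r^1,r^2,r^3\in R$ such that $r^i$ flips only label $i$.

Suppose that the language is tight. Apply Theorem 6, with $N=6$, to the graph consisting of $R$ and a Hamming factor on each label. Let $\beta$ be uniform on $r^1,r^2,r^3$, and let $\alpha$ be uniform on $r^i,r^j$, for distinct $i,j\le3$. Each label of $S$ is flipped with probability less than $1/2$ under $\beta$. Hence (10) says that its table flips it with probability no greater than under $\alpha$. Only $i$ and $j$ can therefore be flipped, and soundness requires that one of them is.

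The event that the table flips $i$ is the same for both choices of $j$, and has probability at most $1/2$. But at least two of the three events must always occur, which is impossible. ∎

Thus, for binary labels and Hamming loss, the constraints in [18] lack only unit clauses and clauses $y_1\vee y_2$ to form the largest tractable class.

Other losses and domains give many more tight languages. For example, let $D$ be any finite lattice, let each $R$ be a sublattice, and let each $L(\cdot,r)$ be submodular. Choosing meet or join with equal probability gives a $2$-average for every $G$ and $q$, so Lemma 9 shows that the language is tight. This covers hierarchies with unequal error costs, ordered labels, and submodular losses of higher order. It also covers lattices that are not distributive.

## 7 Conclusion

For finite constraint languages, embedding reaches as far as efficient inference does. Unless NP ⊆ P/poly, whenever near optimal prediction is feasible, it can be carried out by convex training followed by independent table lookups, with every constraint satisfied on every input.

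Several questions remain. The model must learn the fractional optimum as a function of the input, and we have not bounded the number of features this requires. The tables have polynomial but possibly large size, and simpler decoders are known only in special cases. Our lower bound under preprocessing uses weights that vary with the input. A classification for fixed weights, or for restricted families of graphs, would need further ideas.
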